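\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\tilde{x}}
\newcommand{\yh}{\tilde{y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ncov}{\mathcal{N}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Poi}{\textnormal{Poisson}}
\newcommand{\orc}{\textnormal{or}}
\newcommand{\nv}{n_{\textnormal{view}}}
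\newcommand{\nc}{n_{\textnormal{cell}}}

\title{Global convergence for dual-energy CT with one random spectrum per ray,
with extensions to more materials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many spectral computed tomography (CT) scanners measure each ray with only one X-ray spectrum.
The materials cannot then be separated ray by ray, and the image must be found from one large
nonconvex problem. Existing global guarantees for this problem restrict the nonlinearity of the
model. We remove this restriction when spectra are assigned to rays at random. For two materials
and two spectra, we assume that the Jacobian does not vanish on the rectangle of possible line
integrals, which is needed for stable inversion even if a ray is measured with both spectra.
For any projection matrix with $n$ rays and leverage scores at most $c/\log^3 n$, and any Poisson
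dose per ray that is bounded below, a simple iteration then converges linearly from every feasible
starting point to the parametric error rate. If the leverage scores are $o(1/\log^6 n)$ and the true
line integrals stay away from the boundary of the rectangle, one more step attains, to first order,
the Cram\'er--Rao bound of an equal-dose scan that uses both spectra on every ray.
These results extend to identifiable models with any number of materials, once finitely many mixtures
of the spectra are added. A three-material example shows that our key condition can fail without the
mixtures. We also give convergence guarantees for sparse images, and for an oversampled fan-beam
scanner that switches spectra deterministically between views.
\end{abstract}

\section{Introduction}
This paper studies the recovery of an image $\xh\in\R^{d\times m}$, with $d$ pixels and $m$ materials,
from independent photon counts
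\begin{equation}\label{eqn:model}
Z_\ell\sim\Poi\Big(N\lambda_{j_\ell}\big((P\xh)_\ell\big)\Big),\quad \ell=1,\dots,n,
\qquad \lambda_j(y)=\sum_i S_{ji}\,e^{-\inner{\mu_i}{y}}.
\end{equation}
Here $P$ is the projection matrix, $N$ is the dose per ray, $\mu_i\in\R^m$ lists the attenuation
coefficients at energy $i$, and $S_j$ is the $j$th X-ray spectrum. Ray $\ell$ is measured once, with
the spectrum $j_\ell$. Data of this kind are produced by scanners that switch the tube voltage, carry
two sources, or pass the beam through a patterned filter. We call such a scan \emph{unmatched}, and
we call a scan \emph{matched} if every ray is measured with every spectrum.

A matched scan can be inverted in two steps, by first solving for the $m$ line integrals on each ray
and then applying linear tomography. An unmatched scan gives one equation for the $m$ unknowns on each
ray, so the nonlinearity and the tomography have to be inverted together. This is a principal reason
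for using one-step reconstruction methods \citep{bssp2016}. \citet{bs2024} showed that a one-step
method converges globally if the loss satisfies restricted strong convexity (RSC). For CT, they
checked this property numerically in a matched simulation, and left its theoretical verification open.

We show that drawing the spectra $j_\ell$ at random makes RSC provable, even though the rays are
unmatched. To do so we replace the gradient of the likelihood by a different estimating function, and
return to the likelihood only for a final step. For two materials, the estimating function exists
precisely when a matched ray can be inverted stably. Provided that no single ray is too influential,
we obtain a globally convergent method that is asymptotically as accurate as an efficient estimator
computed from a matched scan.

\paragraph{Outline} Section~\ref{sec:setting} specifies the model and discusses earlier work.
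Section~\ref{sec:theory} contains the algorithm and the main theorems. We apply them to sparse images
in Section~\ref{sec:sparse} and to a fan-beam scanner in Section~\ref{sec:fan}.
Section~\ref{sec:discussion} lists limitations and open questions. The remaining proofs are in the Appendix.

\section{Setting and background}\label{sec:setting}
There are $J$ spectra and finitely many energies, with $S_{ji}\geq0$, $\sum_iS_{ji}=1$, and
$\mu_i\in(0,\infty)^m$. We fix a compact rectangle $K\subset\R^m$ with nonempty interior, which
contains all possible line integrals. The matrix $P\in\R^{n\times d}$ is arbitrary and deterministic,
with $n\geq 3$. The true image $\xh$ belongs to a known compact convex set $\X$, such that
$(Px)_\ell\in K$ for all $x\in\X$ and all $\ell$. This set may encode nonnegativity, or a bound on the
$\ell_1$ norm or the total variation. We write $\yh=P\xh$, and call the spectra \emph{identifiable} if
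$\lambda=(\lambda_1,\dots,\lambda_J)$ is injective on $K$ and its Jacobian has rank $m$ throughout $K$.

Unless stated otherwise, the labels $j_\ell$ are observed and are i.i.d.\ with probabilities $\pi_j>0$.
The dose satisfies $N\geq N_0$, where $N_0>0$ is fixed but may be arbitrarily small. The value
$N=\infty$ stands for noiseless data, where $Z_\ell/N$ is read as $\lambda_{j_\ell}(\yh_\ell)$.
For comparison, the \emph{matched scan of equal dose} records independent counts
$\Poi(N\pi_j\lambda_j(\yh_\ell))$ for all $j$ and $\ell$.

We use $\norm{\cdot}$ for the Euclidean norm of vectors, images and sinograms, and for the operator
norm of linear maps, and we set $\norm{x}_H^2=\inner{x}{Hx}$. The \emph{leverage score} $h_\ell$ is the
$\ell$th diagonal entry of the orthogonal projector $\Pi$ onto the range of $P$, so that
$\sum_\ell h_\ell\leq d$. Positive constants $c,C$ may change from line to line. They depend only on
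$(S,\mu,K,\pi,N_0)$, and never on $n$, $d$, $P$, $\X$, $\xh$ or $N$.

\subsection{Background and prior work}
\subsubsection{One material}
When $m=1$, each $\lambda_j$ is a monotone function of one variable. \citet{fk2026} and \citet{cw2025}
prove global convergence for a monochromatic model with Gaussian measurements. \citet{lou2026} handle
polychromatic beams, nonnegative projection matrices and Poisson noise by solving a monotone variational
inequality, following \citet{kakade2011} and \citet{jn2019}. Their argument depends on there being a
single material.

\subsubsection{Several materials, matched rays}
The two-step method is due to \citet{am1976}, and its first step requires identifiability.
\citet[Theorem 1]{bt2020} prove that, for $m=J=2$, a nonvanishing Jacobian on a rectangle implies
injectivity; see \citet{gpc2023} for other criteria. On the one-step side, \citet{bs2024} prove that
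the averaged iterates of a linearized ADMM converge up to a statistical tolerance, assuming a version of
the RSC condition of \citet{negahban2012}.

\subsubsection{Several materials, unmatched rays}
Iterative methods for unmatched, or ``geometrically inconsistent'', data work well in experiments
\citep{maass2011}, and coded spectral illumination has been proposed as a scanner design
\citep{cuadros2019}. The convergence results that we know of are local, or they limit how far the Jacobian
can vary \citep{gpc2022,zc2026}. For instance, the global theorem of \citet{zc2026} concerns an exactly
solvable system whose Jacobian, at every image, is within relative error less than one of the Jacobian at a
reference image. In the other direction, \citet{cp2026} prove that with two materials, one spectrum and a
general real matrix $P$, it is NP-hard to decide whether noiseless data are consistent with any image.

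\subsection{Preview of new results}
We identify a condition on the spectra alone under which random switching yields RSC for every geometry
with small leverage scores. Theorem~\ref{thm:spectra} proves this condition for every identifiable
dual-energy model, and for every identifiable model once suitable mixtures of its spectra are included.
Theorem~\ref{thm:main} derives global linear convergence from it, and Theorem~\ref{thm:eff} derives
asymptotic efficiency. None of these results needs the rays to have close neighbors, so they cover
geometries in which the missing spectra cannot be filled in by interpolating between adjacent rays.

\section{Convergence guarantee}\label{sec:theory}
\subsection{Separable restricted strong convexity}
Our condition concerns a single ray. In it, $y$ is the current guess for the line integrals and $z$ is
their true value.

\begin{assumption}[Separable RSC]\label{asm:rsc}
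There are smooth functions $\Phi_j:\R^m\times(0,\infty)\to\R^m$ such that, for all $y,z\in K$,
\begin{equation}\label{eqn:srsc}
\Big\langle y-z,\ \sum_{j=1}^J\big[\Phi_j(y,\lambda_j(y))-\Phi_j(y,\lambda_j(z))\big]\Big\rangle\geq\norm{y-z}^2.
\end{equation}
\end{assumption}

\paragraph{Motivation} Consider any update direction computed from $y$ and the observation $(j,Z)$ on one
ray, such as the gradient of a loss. Its mean is a sum over $j$, and the $j$th term depends on $z$ only
through the scalar $\lambda_j(z)$. Assumption~\ref{asm:rsc} asks for a sum of this form that vanishes at $z$
and points away from $z$ everywhere else. If functions of the whole vector $\lambda(z)$ were allowed, we
could use $\lambda^{-1}$. The difficulty of unmatched rays is that $\lambda^{-1}$ is generally not a sum of
functions of one coordinate each.

By the Cauchy--Schwarz inequality, \eqref{eqn:srsc} implies $\norm{y-z}\leq C\norm{\lambda(y)-\lambda(z)}$
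on $K$, and hence identifiability. Our first theorem gives two converses.

\begin{theorem}\label{thm:spectra}
\textnormal{(a)} For $m=J=2$, Assumption~\ref{asm:rsc} holds if and only if the Jacobian determinant of
$\lambda$ has no zero in $K$.

\textnormal{(b)} For any $m$, suppose that $S_1,\dots,S_J$ are identifiable. Then there are finitely many
convex combinations of these spectra, depending only on $(S,\mu,K)$, such that Assumption~\ref{asm:rsc}
holds once they are added to the list of spectra.
\end{theorem}

Part (a) places no bound on the amount of beam hardening, and the two spectra may overlap. For example,
suppose that $S_{2i}/S_{1i}$ is monotone and nonconstant in $i$, and that $\mu_{i2}/\mu_{i1}$ is strictly
monotone. Then the nonzero terms in the Cauchy--Binet expansion of the determinant share one sign, and
part (a) applies to every rectangle. For water and bone, \citet{bt2020} found numerically no vanishing
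Jacobian for tube voltages between 40 and 150 kVp. The mixtures in part (b) correspond to dividing one
exposure among several spectra while recording only the total count.

The conclusion of part (a) is special to two materials.
\begin{proposition}\label{prop:three}
For $m=J=3$, there are identifiable spectra on a rectangle $K\subset[0,\infty)^3$, and a point $y\in K$,
with the following property. For any functions $\Theta_j:(0,\infty)\to\R^3$, some $z\in K\setminus\{y\}$
satisfies $\inner{y-z}{\sum_j\Theta_j(\lambda_j(z))}\leq0$.
\end{proposition}
\noindent For these spectra Assumption~\ref{asm:rsc} fails, and no single-ray loss has an expected gradient
that always points away from the truth. The construction is in Appendix~\ref{app:three}.

\subsection{The estimating function and the algorithm}
Substituting $Z/N$ for $\lambda_j(z)$ in~\eqref{eqn:srsc} would create a bias that does not shrink as rays
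are added. We avoid this by centering at the exact mean under the current guess. For $N$ larger than a
constant, we use
\begin{equation}\label{eqn:G}
G(y;j,Z)=\frac{2}{\pi_j}\Big(\E\big[\Phi_j(y,Z'/N)\big]-\Phi_j(y,Z/N)\Big),\qquad Z'\sim\Poi(N\lambda_j(y)),
\end{equation}
where $\Phi_j$ is cut off smoothly outside the relevant range of its second argument.
Appendix~\ref{app:G} gives a modification for smaller doses and proves the next lemma. We write $\E_z$ for
expectation on a ray whose true line integrals are $z$.

\begin{lemma}\label{lem:G}
Under Assumption~\ref{asm:rsc}, there is a constant $L\geq1$, depending only on $(S,\mu,K,\pi,N_0)$, such that for each
$N\in[N_0,\infty]$ some function $G(y;j,Z)\in\R^m$ has the following properties, where
$g_j(y,z)=\E_z[G(y;j,Z)\mid j]$.
\begin{itemize}
\item[\textnormal{(i)}] The first and second derivatives of $G(\cdot\,;j,Z)$ on $K$, and of $g_j$ on
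$K\times K$, are bounded by $L$ for all $j$ and $Z$.
\item[\textnormal{(ii)}] We have $g_j(z,z)=0$. Given $j$, when the truth is $z$, the variable
$\norm{G(z;j,Z)}$ has sub-Gaussian norm at most $L/\sqrt N$.
\item[\textnormal{(iii)}] The mean $\bar G=\sum_j\pi_jg_j$ satisfies
$\inner{y-z}{\bar G(y,z)}\geq\norm{y-z}^2$ for all $y,z\in K$.
\end{itemize}
\end{lemma}

The function $G$ does not depend on the geometry. For a sinogram $y\in K^n$, let $G(y)\in\R^{n\times m}$ have
rows $G(y_\ell;j_\ell,Z_\ell)$, and set $\sigma=2L^2$. Algorithm~\ref{algo:main} is a projected iteration
driven by $G$.

\begin{algorithm}[t]
\caption{One-step reconstruction from unmatched rays}\label{algo:main}
\begin{algorithmic}
\State \textbf{Input:} Data $(j_\ell,Z_\ell)_{\ell\leq n}$; matrix $P$; set $\X$; step size matrix $H\succeq\sigma P^\top P$.
\State \textbf{Initialize:} Any $x_0\in\X$.
\For{$t=0,1,\dots,T-1$}
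\State $\displaystyle x_{t+1}\in\argmin_{x\in\X}\Big\{\inner{G(Px_t)}{Px}+\tfrac12\norm{x-x_t}_H^2\Big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $H=\sigma P^\top P$, each step is a constrained least-squares fit to the sinogram $Px_t-G(Px_t)/\sigma$,
which is a linear CT problem. If $H$ is a multiple of the identity, each step needs one forward projection,
one backprojection, and one projection onto $\X$.

\subsection{Main results: convergence and efficiency}
The geometry enters through the set of feasible error directions,
\[\V=\big\{rP(x-\xh):x\in\X,\ r\geq0\big\}\cap\big\{v:\norm{v}\leq1\big\}.\]
Fix a deterministic, possibly empty, set $\Ex$ of exceptional rays, and let
$\norm{v}_*=\max_{\ell\notin\Ex}\norm{v_\ell}$ (an empty maximum is zero). Let $\Ncov(u)$ be the least number
of $\norm{\cdot}_*$-balls of radius $u$ that cover $\V$. With $\Xi\in\R^{n\times m}$ standard Gaussian, define
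\[\omega=\E\sup_{v\in\V}\inner{\Xi}{v},\qquad
\Gamma=\sqrt{\log n}\,\sup_{v\in\V}\norm{v}_*+\int_0^\infty\sqrt{\log\Ncov(u)}\,\mathsf{d}u.\]
The squared width $\omega^2$ is the effective number of unknowns. The quantity $\Gamma$ is small when feasible
errors are spread over many rays, so that each error is seen by all of the spectra.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm:rsc} holds. There are constants $c,C$ such that, if $\Gamma\leq c$ and
\[\eps^2=C\left(\frac{\omega^2+\log n}{N}+|\Ex|\right),\]
then with probability at least $1-1/n$ the following bounds hold for all $x_0\in\X$ and all $T\geq1$.
If $H=\sigma P^\top P$, then
\begin{equation}\label{eqn:linear}
\norm{P(x_T-\xh)}^2\leq\Big(1+\frac1{2\sigma}\Big)^{-T}\norm{P(x_0-\xh)}^2+4\eps^2.
\end{equation}
For any $H\succeq\sigma P^\top P$, the average $\bar x_T=\frac1T\sum_{t=1}^Tx_t$ satisfies
\begin{equation}\label{eqn:avg}
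\norm{P(\bar x_T-\xh)}^2\leq\frac{2\norm{x_0-\xh}_H^2}{T}+4\eps^2.
\end{equation}
\end{theorem}

Leverage scores give a version that applies to every $P$ and $\X$ (Appendix~\ref{app:entropy}).

\begin{corollary}\label{cor:lev}
Suppose that Assumption~\ref{asm:rsc} holds. Let $n_{\textnormal{high}}$ be the number of rays with
$h_\ell>c/\log^3n$, for a sufficiently small constant $c$. Then the conclusions of Theorem~\ref{thm:main} hold with
\[\eps^2=C\left(\frac{d+\log n}{N}+n_{\textnormal{high}}\right).\]
\end{corollary}

We always have $n_{\textnormal{high}}\leq Cd\log^3n$. If the leverage scores are of comparable size, then
$n_{\textnormal{high}}=0$ once $n$ is a large multiple of $d\log^3n$. In that case the iterates converge exactly to
$P\xh$ for noiseless data. For noisy data, $O(\log(n+nN))$ linear reconstructions reach a mean squared error
per ray of order $(d+\log n)/(nN)$. This error is governed by the total dose $nN$, and it tends to zero when
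$(d+\log n)/n\to0$, even if most rays record no photon. The rate in~\eqref{eqn:linear} does not depend on the
conditioning of $P$.

We next obtain the sharp constant. For $y\in K$, define
\[I(y)=\sum_j\pi_j\frac{\nabla\lambda_j(y)\nabla\lambda_j(y)^\top}{\lambda_j(y)},\qquad
U_\ell(y)=\Big(\frac{Z_\ell}{N}-\lambda_{j_\ell}(y)\Big)\nabla\log\lambda_{j_\ell}(y).\]
For $y\in K^n$, let $U(y)$ have rows $U_\ell(y_\ell)$, let $I(y)$ act on row $\ell$ of a sinogram by $I(y_\ell)$,
and let $\Info(y)=P^\top I(y)P$, an operator on images. A direct calculation shows that $N\Info(\yh)$ is the Fisher
information both of our scan and of the matched scan of equal dose. We take one Fisher scoring step from the output
of Algorithm~\ref{algo:main}, and compare it with the same step taken from the unknown truth:
\[\hat x=x_T+\Info(Px_T)^{-1}P^\top U(Px_T),\qquad x^{\orc}=\xh+\Info(\yh)^{-1}P^\top U(\yh).\]
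The oracle $x^{\orc}$ has mean $\xh$, and its covariance is exactly the Cram\'er--Rao bound $(N\Info(\yh))^{-1}$.
In particular, $\E\big[N\norm{x^{\orc}-\xh}^2_{\Info(\yh)}\big]=md$.

\begin{theorem}\label{thm:eff}
Suppose that Assumption~\ref{asm:rsc} holds, $N<\infty$, $P$ has rank $d$, and $\X=\{x:Px\in K^n\}$. Suppose that each
$\yh_\ell$ is at distance at least $\delta_0>0$ from the boundary of $K$, and let $c,C$ depend also on $\delta_0$.
Let $h=\max_\ell h_\ell\leq c/\log^3n$, and run Algorithm~\ref{algo:main} with $H=\sigma P^\top P$ for
$T\geq C\log(n+nN)$ steps. Then with probability at least $1-1/n$, for all $x_0\in\X$,
\[N\norm{\hat x-x^{\orc}}^2_{\Info(\yh)}\leq C\,h\log^5n\cdot(d+\log n).\]
\end{theorem}

If $h\log^6n\to0$, the right-hand side is $o(d)$, which is negligible next to the error $md$ of the oracle.
In this sense $\hat x$ attains the Cram\'er--Rao bound of the matched scan to first order. For comparable
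leverage scores this needs only $n\gg d\log^6n$. If the mixtures of Theorem~\ref{thm:spectra}(b) are used on a
random fraction $p$ of the rays, the information is at least $1-p$ times that of the original spectra. Their
asymptotic cost can therefore be made as small as desired, although the constants $c,C$ then depend on $p$.

One-step corrections are classical \citep[Section 5.7]{vdv1998}. The work in Appendix~\ref{app:eff} is to show
that the error of $x_T$ is spread thinly over the rays, so that one step suffices when $d$ is nearly proportional to $n$.

\paragraph{Comparison to related work}
The bound~\eqref{eqn:avg} has the same form as Theorem 1 of \citet{bs2024}, but here RSC is derived from the
physical model, and~\eqref{eqn:linear} controls the last iterate. Compared with \citet{lou2026}, we allow several
materials. Compared with \citet{zc2026}, we allow Poisson noise and any amount of nonlinearity, and we require instead
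that the spectra be well mixed across rays. The hard instances of \citet{cp2026} use the same spectrum on all rays, so
they do not conflict with our results.

\subsection{Proof of Theorem~\ref{thm:spectra}}
\paragraph{Two materials} Necessity follows because Assumption~\ref{asm:rsc} implies identifiability. For sufficiency,
write $y=(a,b)$, and think of $a$ as water and $b$ as bone. Given a guess for $b$, either measurement can be converted into
the amount of water that would explain it, as in the bone correction of \citet{js1978}. We will show that the
\emph{difference} between the two answers always reveals the sign of the error in $b$. A difference is separable, so its
two terms can be estimated on different rays.

Let $K=[a_-,a_+]\times[b_-,b_+]$ and $r_j=\partial_b\lambda_j/\partial_a\lambda_j>0$. The Jacobian determinant is
$\partial_a\lambda_1\,\partial_a\lambda_2\,(r_2-r_1)$. After relabeling the spectra, we have $r_1-r_2\geq\gamma>0$ on a
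slightly larger rectangle $K'$. Level curves may leave $K'$, so we first extend their slopes. Choose a smooth Lipschitz map
$\chi:\R^2\to K'$ that is the identity on $K$, and put $\rho_j=r_j\circ\chi$. For some $\bar\rho$ and $L_\rho$, these
functions are $L_\rho$-Lipschitz and satisfy
\[0<\rho_j\leq\bar\rho,\qquad\rho_1-\rho_2\geq\gamma\qquad\text{on all of }\R^2.\]
For $z=(a',b')$, let $T_j(\cdot\,;z)$ be the solution on $\R$ of
\[\partial_bT_j(b;z)=-\rho_j\big(T_j(b;z),b\big),\qquad T_j(b';z)=a'.\]

We claim that, for $z\in K$, this solution depends on $z$ only through $\lambda_j(z)$. The curve $a=T_j(b;z)$ is strictly
decreasing, so it meets the line through $(a_-,b_-)$ and $(a_+,b_+)$ at exactly one point $p$. A point of that line outside
$K$ is strictly larger than $z$ in both coordinates, or strictly smaller in both. Hence $p\in K$. By monotonicity the arc from
$z$ to $p$ stays in $K$, where $\rho_j=r_j$, so $\lambda_j$ is constant on this arc. On the line, $\lambda_j$ is a
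diffeomorphism onto $(0,\infty)$. Writing $p_j$ for its inverse, we get $p=p_j(\lambda_j(z))$. Therefore the smooth function
$A_j(b,s)=T_j(b;p_j(s))$ satisfies
\[A_j(b,\lambda_j(z))=T_j(b;z)\qquad\text{for all }z\in K,\ b\in\R.\]

Now let $y=(a,b)$ and $z=(a',b')$ lie in $K$, with $y-z=(\delta_a,\delta_b)$. Since $T_j(b;y)=a$,
\[R_j:=A_j(b,\lambda_j(y))-A_j(b,\lambda_j(z))=a-T_j(b;z),\qquad |R_j-\delta_a|\leq\bar\rho\,|\delta_b|.\]
The gap $E=T_2(\cdot\,;z)-T_1(\cdot\,;z)$ vanishes at $b'$, and
\[E'(t)=(\rho_1-\rho_2)(T_1,t)+\big[\rho_2(T_1,t)-\rho_2(T_2,t)\big]=f(t)+k(t)E(t),\]
where $f\geq\gamma$ and $|k|\leq L_\rho$. Thus $E(b)=\int_{b'}^bf(t)\exp\big(\int_t^bk\big)\,\mathsf{d}t$. As $R_1-R_2=E(b)$, this gives
\[\delta_b(R_1-R_2)\geq\gamma'\delta_b^2,\qquad\gamma'=\gamma e^{-L_\rho(b_+-b_-)}.\]
Set $\kappa=(1+\bar\rho^2)/\gamma'$, and define
\[\Phi_1(y,s)=A_1(b,s)\cdot(0,\kappa),\qquad\Phi_2(y,s)=A_2(b,s)\cdot(2,-\kappa).\]
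The left-hand side of~\eqref{eqn:srsc} then equals
\[2\delta_aR_2+\kappa\delta_b(R_1-R_2)\geq2\delta_a^2-2\bar\rho|\delta_a\delta_b|+(1+\bar\rho^2)\delta_b^2\geq\delta_a^2+\delta_b^2.\]

\paragraph{Any number of materials} By the inverse function theorem, injectivity and compactness, each point of
$\lambda(K)$ has a neighborhood $O\subset\R^J$ with a smooth map $\psi_O$ such that $\psi_O(\lambda(z))=z$ whenever
$z\in K$ and $\lambda(z)\in O$. A partition of unity combines these into a smooth $\psi:\R^J\to\R^m$ with
$\psi\circ\lambda=\mathrm{id}$ on $K$. Polynomials are dense in $C^1$ on a box, so there is a polynomial map $q$ for which
the Jacobian of $q\circ\lambda$ is within $1/2$ of the identity on $K$. Since $K$ is convex,
\[\inner{y-z}{q(\lambda(y))-q(\lambda(z))}\geq\tfrac12\norm{y-z}^2\qquad\text{for }y,z\in K.\]
We now use a standard fact about ridge functions \citep{pinkus2015}. As $\theta$ ranges over the probability simplex, the powers
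$s\mapsto\inner{\theta}{s}^k$ span the homogeneous polynomials of degree $k$. Indeed, a linear functional that annihilates these
powers defines a homogeneous polynomial in $\theta$ that vanishes on the simplex. Its coefficients must all be zero, so the
functional annihilates every monomial. It follows that $q(s)=\sum_rq_r(\inner{\theta_r}{s})$, for finitely many $\theta_r$ in the
simplex and polynomial maps $q_r:\R\to\R^m$. The mixed spectrum $\sum_j\theta_{rj}S_j$ has mean function
$\inner{\theta_r}{\lambda(\cdot)}$. Taking $\Phi(y,s)=2q_r(s)$ for this spectrum, and $\Phi=0$ for the original spectra,
proves~\eqref{eqn:srsc}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}
We first reduce the theorem to an RSC inequality for the observed data.
\begin{lemma}\label{lem:det}
Let $x^\circ\in\X$ and $y^\circ=Px^\circ$. Suppose that
\begin{equation}\label{eqn:rsc}
\inner{y-y^\circ}{G(y)}\geq\tfrac12\norm{y-y^\circ}^2-\eps^2\qquad\text{for all }y\in P\X.
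\end{equation}
Then~\eqref{eqn:linear} and~\eqref{eqn:avg} hold with $x^\circ$ in place of $\xh$.
\end{lemma}
\begin{proof}
Write $y_t=Px_t$, $e_t=y_t-y^\circ$, and $E_t=\norm{x_t-x^\circ}_H^2$. The optimality condition for $x_{t+1}$, tested at $x^\circ$, gives
\[2\inner{G(y_t)}{e_{t+1}}\leq E_t-E_{t+1}-\norm{x_{t+1}-x_t}_H^2.\]
Since $G$ is $L$-Lipschitz, applying~\eqref{eqn:rsc} at $y_{t+1}$ gives
\begin{align*}
2\inner{G(y_t)}{e_{t+1}}&\geq\norm{e_{t+1}}^2-2\eps^2-2L\norm{y_{t+1}-y_t}\norm{e_{t+1}}\\
&\geq\tfrac12\norm{e_{t+1}}^2-2\eps^2-\sigma\norm{y_{t+1}-y_t}^2.
\end{align*}
As $H\succeq\sigma P^\top P$, we obtain $E_{t+1}+\frac12\norm{e_{t+1}}^2\leq E_t+2\eps^2$. Summing over $t$ and using convexity
proves~\eqref{eqn:avg}. If $H=\sigma P^\top P$, then $E_t=\sigma\norm{e_t}^2$, and iterating the inequality proves~\eqref{eqn:linear}.
\end{proof}

To verify~\eqref{eqn:rsc} at $y^\circ=\yh$, let $\bar G(y)$ have rows $\bar G(y_\ell,\yh_\ell)$, and define $\xi$ and $F$ by
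\begin{equation}\label{eqn:decomp}
\xi=G(\yh),\qquad G(y)=\bar G(y)+\xi+F(y).
\end{equation}
By Lemma~\ref{lem:G}, the rows $F_\ell$ are independent random functions with mean zero. They vanish at $\yh_\ell$, and their first
two derivatives are bounded by $2L$. The next lemma, proved in Appendix~\ref{app:dev}, controls both random terms.

\begin{lemma}\label{lem:dev}
Each of the following holds with probability at least $1-n^{-3}$.
\begin{itemize}
\item[\textnormal{(a)}] $\sup_{v\in\V}|\inner{v}{\xi}|\leq\nu:=C(\omega+\sqrt{\log n})/\sqrt N$.
\item[\textnormal{(b)}] Let $F_\ell:K\to\R^m$ be any independent mean-zero random functions with $F_\ell(\yh_\ell)=0$, whose first two
derivatives are bounded by a number $L'$. Then, for all $v\in\V$ and $y\in P\X$,
\[\Big|\sum_{\ell\notin\Ex}\inner{v_\ell}{F_\ell(y_\ell)}\Big|\leq CL'\,\Gamma\,\norm{y-\yh}.\]
\end{itemize}
\end{lemma}

Let $y\in P\X$ with $r=\norm{y-\yh}>0$, so that $(y-\yh)/r\in\V$. Each exceptional ray contributes at most $2L\diam(K)^2$ to
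$|\inner{y-\yh}{F(y)}|$. Lemmas~\ref{lem:G}(iii) and~\ref{lem:dev} therefore give
\[\inner{y-\yh}{G(y)}\geq r^2-\nu r-C\Gamma r^2-C|\Ex|.\]
Choose $c$ so that $C\Gamma\leq1/8$, and use $\nu r\leq r^2/4+\nu^2$. This proves~\eqref{eqn:rsc} with $\eps^2=\nu^2+C|\Ex|$, and
Lemma~\ref{lem:det} completes the proof.\qed

\section{Example: sparse high-dimensional images}\label{sec:sparse}
Theorem~\ref{thm:main} also applies when there are far fewer rays than pixels. In this section $x$ may hold the coefficients of the image
in any basis, which we absorb into $P$, and $\norm{x}_1$ is the entrywise $\ell_1$ norm.

\begin{proposition}\label{prop:sparse}
Suppose that Assumption~\ref{asm:rsc} holds, and that:
\begin{itemize}
\item $\xh$ has at most $s_*\geq1$ nonzero entries, and $\X\subseteq\{x:\norm{x}_1\leq\norm{\xh}_1\}$;
\item $|P_{\ell k}|\leq B_P$ for all $\ell,k$;
\item for some $\kappa_P>0$, we have $\norm{P\delta}^2\geq\kappa_Pn\norm{\delta}^2$ whenever $\norm{\delta}_1\leq2\sqrt{s_*}\norm{\delta}$.
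\end{itemize}
Let $d_*=(B_P^2/\kappa_P)\,s_*\log(2d)$. If $n\geq Cd_*\log^3n$, then the conclusions of Theorem~\ref{thm:main} hold with
$\eps^2=C(d_*+\log n)/N$. Moreover, $\norm{x-\xh}^2\leq\norm{P(x-\xh)}^2/(\kappa_Pn)$ for all $x\in\X$.
\end{proposition}

The proof is in Appendix~\ref{app:entropy}. The third hypothesis is the restricted eigenvalue condition from sparse linear regression.
When $B_P^2/\kappa_P$ is bounded, the number of rays matches, up to logarithmic factors, the number needed for linear compressed sensing,
although each ray now gives one nonlinear measurement of all the materials together.

\section{Application: fan-beam CT with voltage switching}\label{sec:fan}
We now check our conditions in a concrete geometry. A voltage-switching scanner changes its spectrum between views in a fixed cycle, so we
also show that randomization can be dropped here.

Let each material density be a polynomial of degree at most $D\geq1$ on the unit disk. Let $x$ hold its coefficients in an
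$L^2$-orthonormal basis, so that $d=(D+1)(D+2)/2$. The source visits the points of the unit circle at angles $\beta_v=2\pi v/\nv$, for
$v=1,\dots,\nv$. From $\beta_v$, rays run to the points at angles $\beta_v+2\varphi_u$, where $\varphi_u=\pi(u-\frac12)/\nc$ for
$u=1,\dots,\nc$. This is an equiangular fan beam with $n=\nv\nc$ rays, and $Px$ lists the line integrals.

\begin{proposition}\label{prop:fan}
Suppose that $\nv>2D$ and $\nc>D+1$.

\textnormal{(a)} All leverage scores are at most $2d/n$, and $\norm{x}^2\leq\frac{\pi(D+1)}{2n}\norm{Px}^2$ for all $x$.

\textnormal{(b)} Suppose that Assumption~\ref{asm:rsc} holds, that $J$ divides $\nv$, and that all rays in view $v$ use the spectrum
$j\equiv v\pmod J$. Construct $G$ with $\pi_j=1/J$. If $\nv\geq CD$ and $n\geq Cd\log^3n$, then the conclusions of
Theorem~\ref{thm:main} hold with $\eps^2=C(d+\log n)/N$. For noiseless data, the condition $n\geq Cd\log^3n$ is not needed.
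\end{proposition}

The proof is in Appendix~\ref{app:fan}. Consider, in this geometry, a dual-energy scanner with nonvanishing Jacobian that alternates its two
voltages. By Theorem~\ref{thm:spectra}(a), Algorithm~\ref{algo:main} converges to the exact image from $O(d)$ noiseless measurements. With Poisson
noise and the sampling conditions of part (b), its squared $L^2$ error in the image falls to order $D(d+\log n)/(nN)$. If the spectra are instead
assigned at random, part (a) supplies the leverage condition of Theorem~\ref{thm:eff}.

\section{Discussion}\label{sec:discussion}
Matched and randomly switched scans of equal dose have the same Fisher information. Our results show that a globally convergent algorithm can
extract this information from the switched scan, for any identifiable dual-energy model and any geometry with small leverage scores.

The results have several limits. We have not proved RSC for the Poisson likelihood itself, and we have not analyzed the ADMM of \citet{bs2024}.
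Our constants may be large for thick objects, nearly identical spectra, or very small $N_0$, and we have not tested the method numerically.
The model assumes known spectra and ideal Poisson counts, with no scatter.

Two questions remain for three or more materials. Theorem~\ref{thm:spectra}(b) does not bound the number of mixtures, and it would be useful to know
whether any are needed for water, bone and a contrast agent. Also, Proposition~\ref{prop:three} uses artificial spectra and rules out only single-ray
estimating functions. We do not know whether it reflects a barrier for all efficient algorithms.

\appendix
\section{Additional details and proofs}

\subsection{Proof of Lemma~\ref{lem:G} (constructing the estimating function)}\label{app:G}
Let $\Lambda\subset(0,\infty)$ be a compact interval containing every $\lambda_j(K)$. Given functions $\phi_j(y,k)$ of $y\in K$ and
$k\in\{0,1,\dots\}$, define
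\[\Psi_j(y,s)=\E\,\phi_j\big(y,\Poi(Ns)\big),\qquad G(y;j,Z)=\frac2{\pi_j}\big[\Psi_j(y,\lambda_j(y))-\phi_j(y,Z)\big].\]
Then $g_j(y,z)=\frac2{\pi_j}[\Psi_j(y,\lambda_j(y))-\Psi_j(y,\lambda_j(z))]$, so $g_j(z,z)=0$. Fix $\eta_0>0$ such that
$\eta_0\sum_j|\lambda_j(y)-\lambda_j(z)|\leq\frac12\norm{y-z}$ on $K$. If
\begin{equation}\label{eqn:approx}
\norm{\partial_s\Psi_j-\partial_s\Phi_j}\leq\eta_0\quad\text{on }K\times\Lambda,
\end{equation}
then $\bar G(y,z)$ differs from twice the sum in~\eqref{eqn:srsc} by at most $\norm{y-z}$, which gives (iii). It remains to choose
$\phi_j$ so that~\eqref{eqn:approx}, (i) and (ii) hold.

\paragraph{Large dose} Multiply $\Phi_j$ by a smooth cutoff in $s$ that equals one on $\Lambda$ and has compact support in $(0,\infty)$.
Set $\phi_j(y,k)=\Phi_j(y,k/N)$. This gives~\eqref{eqn:G}, and $\Psi_j$ is the approximation of \citet{szasz1950} to $\Phi_j$.
For $Z\sim\Poi(Ns)$ and bounded $f$, we have $\partial_s\E f(Z)=N\,\E[f(Z+1)-f(Z)]$. Hence, for independent uniform variables $V_1,V_2$ on $[0,1]$,
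\[\partial_s\Psi_j(y,s)=\E\,(\partial_s\Phi_j)\Big(y,\frac{Z+V_1}{N}\Big),\qquad
\partial_s^2\Psi_j(y,s)=\E\,(\partial_s^2\Phi_j)\Big(y,\frac{Z+V_1+V_2}{N}\Big).\]
Derivatives in $y$ pass through the expectation, so (i) holds uniformly in $N$. The error in~\eqref{eqn:approx} is at most
$C(\E|Z/N-s|+1/N)\leq CN^{-1/2}$, so~\eqref{eqn:approx} holds for $N\geq N_1$, where $N_1\geq N_0$ is a constant. Next,
\[\norm{\Phi_j(z,Z/N)-\Phi_j(z,s)}\leq C\min\{1,|Z/N-s|\},\]
and Bernstein's inequality for the Poisson distribution states that
\begin{equation}\label{eqn:poisson}
\mathbb{P}\{|Z/N-s|>t\}\leq2\exp\Big(-\frac{Nt^2}{2s+2t/3}\Big).
\end{equation}
Only $t\leq1$ matters for the minimum above, so its sub-Gaussian norm is at most $C/\sqrt N$. Centering changes this by a constant factor,
which proves (ii). For $N=\infty$ we use~\eqref{eqn:G} with $Z'/N=\lambda_j(y)$. Then $\Psi_j=\Phi_j$, and $G$ vanishes at the truth.

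\paragraph{Small dose} On the compact box $K\times\Lambda\times[N_0,N_1]$, approximate the function $(y,s,N)\mapsto e^{Ns}\Phi_j(y,s)$ in
$C^1$ by a polynomial $\sum_{k\leq k_0}p_{jk}(y,N)s^k$. Set $\phi_j(y,k)=k!\,N^{-k}p_{jk}(y,N)$ for $k\leq k_0$, and $\phi_j(y,k)=0$ otherwise. Then
\[\Psi_j(y,s)=e^{-Ns}\sum_{k\leq k_0}p_{jk}(y,N)s^k,\]
so~\eqref{eqn:approx} holds for all $N\in[N_0,N_1]$ if the approximation is close enough. The functions $\phi_j,\Psi_j$ and their first two
derivatives are bounded uniformly over this range of $N$. This gives (i), and it gives (ii) because $N\leq N_1$.\qed

\subsection{Proof of Lemma~\ref{lem:dev} (uniform deviations)}\label{app:dev}
We use the following chaining bounds \citep[Theorems 8.1.6, 8.5.5 and 8.6.1]{vershynin2018}. Suppose that the increments $X_v-X_w$ of a process
have sub-Gaussian norm at most $A\cdot\mathrm{dist}(v,w)$. Then, with probability at least $1-2e^{-t^2}$,
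\begin{equation}\label{eqn:chain}
\sup_{v,w}|X_v-X_w|\leq CA\,(\mathcal{D}+t\cdot\diam),
\end{equation}
where $\diam$ is the diameter of the index set and $\mathcal{D}$ is its Dudley integral, that is, the integral of the square root of its log covering
number. If the distance is Euclidean, $\mathcal{D}$ may be replaced by the Gaussian width.

For (a), the rows of $\xi$ are independent and centered, with sub-Gaussian norm at most $L/\sqrt N$. We apply the Euclidean form
of~\eqref{eqn:chain} to $X_v=\inner{v}{\xi}$, with $A=C/\sqrt N$ and $t=C\sqrt{\log n}$, noting that $0\in\V$.

For (b), we chain in the norm $\norm{\cdot}_*$, as \citet{rv2008} do for quadratic forms. For $\rho>0$ define
\[X_\rho(v,w)=\frac1\rho\sum_{\ell\notin\Ex}\inner{v_\ell}{F_\ell(\yh_\ell+\rho w_\ell)},\qquad
X_0(v,w)=\sum_{\ell\notin\Ex}\inner{v_\ell}{\nabla F_\ell(\yh_\ell)w_\ell},\]
indexed by the pairs $v,w\in\V$ with $\yh+\rho w\in K^n$. For each $\rho\geq0$, the increment $X_\rho(v,w)-X_\rho(v',w')$ is a sum of independent
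centered terms. The $\ell$th term is bounded by
\[L'\norm{v_\ell}\norm{w_\ell-w'_\ell}+L'\norm{w'_\ell}\norm{v_\ell-v'_\ell}.\]
Since $\norm{v},\norm{w'}\leq1$, the Euclidean norm of these bounds is at most $L'(\norm{w-w'}_*+\norm{v-v'}_*)$. By Hoeffding's inequality,
\eqref{eqn:chain} applies to this distance with $A=CL'$. The Dudley integral of the index set is at most a constant multiple of that of $\V$, and
$X_\rho(0,0)=0$. Take $t=C\sqrt{\log n}$, and take a union bound over $\rho=0$ and over the powers of two in $[1,2\sqrt n\diam(K)]$. With probability
at least $1-n^{-3}$, we get $\sup|X_\rho|\leq CL'\Gamma$ for all these $\rho$.

Now let $y\in P\X$ and $r=\norm{y-\yh}$. If $r>1$, choose a power of two $\rho\in[r,2r)$. The sum in (b) equals $\rho X_\rho(v,(y-\yh)/\rho)$, and
the bound follows. If $0<r\leq1$, let $w=(y-\yh)/r$. By Taylor's theorem, the sum differs from $rX_0(v,w)$ by at most
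\[L'r^2\sum_{\ell\notin\Ex}\norm{v_\ell}\norm{w_\ell}^2\leq L'r\norm{w}_*\leq L'\Gamma r.\]
This proves (b).\qed

\subsection{Proofs of Corollary~\ref{cor:lev} and Proposition~\ref{prop:sparse}}\label{app:entropy}
Suppose that, for some $a>0$ and $b\geq1$,
\begin{equation}\label{eqn:ab}
\sup_{v\in\V}\norm{v}_*\leq a\quad\text{and}\quad\log\Ncov(u)\leq C(ab/u)^2\ \text{ for }0<u\leq a.
\end{equation}
Then $\Ncov(u)=1$ for $u\geq a$, and a volume comparison gives $\Ncov(u)\leq(1+2a/u)^{mn}$. We use the volume bound for $u\leq a/\sqrt n$,
and~\eqref{eqn:ab} for larger $u$, to obtain
\begin{equation}\label{eqn:Gamma}
\Gamma\leq Ca\sqrt{\log n}+Cab\int_{a/\sqrt n}^a\frac{\mathsf{d}u}{u}\leq Cab\log n.
\end{equation}

\paragraph{Leverage scores} Fix $h>0$ and let $\Ex=\{\ell:h_\ell>h\}$. The set $\V$ lies in the unit ball of the space
$\mathcal{R}=\{Px:x\in\R^{d\times m}\}$. Hence $\omega^2\leq md$, and $\norm{v}_*\leq\sqrt h$ on $\V$. The dual Sudakov inequality
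\citep[Section 3.3]{lt1991} states that the log covering number of this ball, at radius $u$, is at most $C(\E\norm{\Pi\Xi}_*/u)^2$.
Row $\ell$ of $\Pi\Xi$ has independent centered Gaussian entries with variance $h_\ell$, so $\E\norm{\Pi\Xi}_*\leq C\sqrt{h\log n}$.
Thus~\eqref{eqn:ab} holds with $a=\sqrt h$ and $b=\sqrt{\log n}$, and
\begin{equation}\label{eqn:Gamma_lev}
\Gamma\leq C\sqrt{h\log^3n}.
\end{equation}
Taking $h=c/\log^3n$ proves Corollary~\ref{cor:lev}.\qed

\paragraph{Sparse images} Let $\Ex=\emptyset$. For $x\in\X$, the constraint $\norm{x}_1\leq\norm{\xh}_1$ forces $\delta=x-\xh$ to have at least half
of its $\ell_1$ norm on the support of $\xh$. Hence $\norm{\delta}_1\leq2\sqrt{s_*}\norm{\delta}$, which gives the last claim of
Proposition~\ref{prop:sparse}. It also gives
\[\V\subseteq\{P\delta:\norm{\delta}_1\leq2\sqrt{s_*/(\kappa_Pn)}\}.\]
The set on the right is the convex hull of $2md$ points, all of whose rows have norm at most $a=2B_P\sqrt{s_*/(\kappa_Pn)}$. Therefore
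$\omega^2\leq Ca^2n\log(2d)\leq Cd_*$.

For the covering numbers we use Maurey's sampling argument, as in \citet{rv2008}. Write a point of the hull as the mean of a random vertex, and average $k$
independent copies of that vertex. By Hoeffding's inequality and a union bound over the $mn$ entries, some realization is within $Ca\sqrt{\log n/k}$ of the
point in the norm $\norm{\cdot}_*$. There are at most $(2md)^k$ such averages, so~\eqref{eqn:ab} holds with $b^2=\log n\cdot\log(3d)$.
By~\eqref{eqn:Gamma}, $\Gamma^2\leq Cd_*\log^3n/n$, and Theorem~\ref{thm:main} applies.\qed

\subsection{Proof of Theorem~\ref{thm:eff} (efficiency)}\label{app:eff}
Take $\Ex=\emptyset$. Since $\yh$ is interior to $K^n$, the set $\V$ is the unit ball of $\mathcal{R}=\{Px:x\in\R^{d\times m}\}$. Write
\[\eta=\sqrt{h\log^3n},\qquad\eps_0=\sqrt{(d+\log n)/N}.\]
By~\eqref{eqn:Gamma_lev} we have $\Gamma\leq C\eta$, and $\eta$ is as small as we wish by the choice of $c$. Also $h\geq1/n$. We will intersect six events,
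each with probability at least $1-n^{-3}$. The first two come from Lemma~\ref{lem:dev}, and give
\begin{equation}\label{eqn:events}
\norm{\Pi\xi}\leq C\eps_0,\qquad\norm{\Pi F(y)}\leq C\eta\norm{y-\yh}\ \text{ for all }y\in P\X.
\end{equation}

\paragraph{Step 1: a linear approximation to the iterates}
Let $B$ act on row $\ell$ by $B_\ell=\nabla_y\bar G(\yh_\ell,\yh_\ell)$. Lemma~\ref{lem:G}(iii) implies $\inner{v}{B_\ell v}\geq\norm{v}^2$ for all
$v\in\R^m$. So $\Pi B$ is invertible on $\mathcal{R}$, and its inverse has norm at most one. Define $\Delta^\circ\in\mathcal{R}$ by
\[\Pi(B\Delta^\circ+\xi)=0.\]
Then $\norm{\Delta^\circ}\leq C\eps_0$. Each entry in row $\ell$ of $\Delta^\circ$ has the form $\inner{w}{\xi}$, for a deterministic $w$ with
$\norm{w}\leq\sqrt{h_\ell}$. By Lemma~\ref{lem:G}(ii) and a union bound, on a third event,
\[\norm{\Delta^\circ}_*\leq C\sqrt{h\log n/N}\leq C\eta.\]
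In particular, $y^\circ=\yh+\Delta^\circ$ belongs to $P\X$ when $\eta$ is small.

We next show that RSC holds around $y^\circ$, with a much smaller tolerance than around $\yh$. For $y\in P\X$, put $\Delta=y-\yh$ and $e=y-y^\circ$.
Let $M_\ell$ be the average of $\nabla_y\bar G(\cdot,\yh_\ell)$ over the segment from $\yh_\ell$ to $y_\ell$. Then
\[\bar G(y_\ell,\yh_\ell)=M_\ell\Delta_\ell,\qquad\norm{M_\ell}\leq L,\qquad\norm{M_\ell-B_\ell}\leq L\norm{\Delta_\ell}.\]
We claim that $\inner{e_\ell}{M_\ell e_\ell}\geq\frac78\norm{e_\ell}^2$. If $\norm{\Delta_\ell}\leq1/(8L)$, this follows by comparing $M_\ell$ with $B_\ell$.
Otherwise $\norm{e_\ell-\Delta_\ell}\leq C\eta\norm{\Delta_\ell}$, and for small $\eta$ the claim follows from
$\inner{\Delta_\ell}{M_\ell\Delta_\ell}\geq\norm{\Delta_\ell}^2$, which is Lemma~\ref{lem:G}(iii).

Since $e\in\mathcal{R}$, we have $\inner{e}{\xi}=-\inner{e}{B\Delta^\circ}$. Using~\eqref{eqn:decomp}, \eqref{eqn:events}, and
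$\norm{\Delta}\leq\norm{e}+C\eps_0$, we find
\begin{align*}
\inner{e}{G(y)}&=\inner{e}{Me}+\inner{e}{(M-B)\Delta^\circ}+\inner{e}{F(y)}\\
&\geq\tfrac78\norm{e}^2-C\eta\norm{e}\norm{\Delta}\ \geq\ \tfrac12\norm{e}^2-C\eta^2\eps_0^2.
\end{align*}
Lemma~\ref{lem:det} is deterministic, so it applies with the random target $y^\circ$. The initial squared error is at most $n\diam(K)^2$, and
$\eta^2\eps_0^2\geq1/(nN)$. For $T\geq C\log(n+nN)$, the sinogram $\hat y=Px_T$ therefore satisfies $\norm{\hat y-y^\circ}\leq C\eta\eps_0$.

Let $\hat\Delta=\hat y-\yh$. On each ray,
$\norm{\hat\Delta_\ell}^2\leq\norm{\Delta^\circ}_*\norm{\hat\Delta_\ell}+\diam(K)\norm{\hat y_\ell-y^\circ_\ell}$. We conclude that
\begin{equation}\label{eqn:spread}
\norm{\hat\Delta}\leq C\eps_0,\qquad\Big(\sum_\ell\norm{\hat\Delta_\ell}^4\Big)^{1/2}\leq C\eta\eps_0.
\end{equation}

\paragraph{Step 2: the scoring step}
By identifiability, the eigenvalues of $I(y)$ lie in $[c,C]$ for $y\in K$. Hence the symmetric operator $W(y)=P\Info(y)^{-1}P^\top$ has norm at most $C$.
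It satisfies $W(y)=W(y)\Pi$, and $W(y)I(y)$ is the identity on $\mathcal{R}$. Let
\[\bar U(y)=\E\,U(y),\qquad F^U(y)=U(y)-U(\yh)-\bar U(y),\qquad\Delta^{\orc}=W(\yh)U(\yh),\]
where the expectation is taken at a fixed $y$. Since $\Pi U(\yh)=\Pi I(\yh)\Delta^{\orc}$, we have the identity
\begin{equation}\label{eqn:three_terms}
P(\hat x-x^{\orc})=W(\hat y)\Big[\big(\bar U(\hat y)+I(\hat y)\hat\Delta\big)+\big(I(\yh)-I(\hat y)\big)\Delta^{\orc}+\Pi F^U(\hat y)\Big].
\end{equation}
We bound the three terms in the brackets.

For the first, $\bar U_\ell(y)=\sum_j\pi_j(\lambda_j(\yh_\ell)-\lambda_j(y))\nabla\log\lambda_j(y)$. Expanding $\lambda_j$ around $y$ gives
$\norm{\bar U_\ell(y)+I(y)(y-\yh_\ell)}\leq C\norm{y-\yh_\ell}^2$. By~\eqref{eqn:spread}, the first term has norm at most $C\eta\eps_0$.

For the second, the rows of $U(\yh)$ are independent and centered. By~\eqref{eqn:poisson} and $N\geq N_0$, they have sub-exponential norm at most $C$.
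Each entry of $\Delta^{\orc}$ has the form $\inner{w}{U(\yh)}$, for a deterministic $w$ with $\norm{w}\leq C\sqrt h$. Bernstein's inequality gives
$\norm{\Delta^{\orc}}_*\leq C\sqrt h\log n\leq C\eta$ on a fourth event. As $I$ is Lipschitz on $K$, the second term has norm at most
$C\norm{\hat\Delta}\norm{\Delta^{\orc}}_*\leq C\eta\eps_0$.

For the third, truncate the counts to $Z'_\ell=\min\{Z_\ell,C_1N\log n\}$. By~\eqref{eqn:poisson}, a large constant $C_1$ ensures that
$\E[(Z_\ell-Z'_\ell)/N\mid j_\ell]\leq n^{-1}$, and that $Z'=Z$ on a fifth event. Let $U'$ be the score computed from $Z'$, and let $F'_\ell(y)$ be
$U'_\ell(y)-U'_\ell(\yh_\ell)$ minus its mean. The first two derivatives of $F'_\ell$ are bounded by $C\log n$. On the fifth event,
$\norm{F^U_\ell(y)-F'_\ell(y)}\leq Cn^{-1}\norm{y-\yh_\ell}$. Applying Lemma~\ref{lem:dev}(b) to $F'$ gives, on a sixth event,
\[\norm{\Pi F^U(\hat y)}\leq C(\eta\log n+n^{-1})\norm{\hat\Delta}\leq C\eta\eps_0\log n.\]

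Substituting into~\eqref{eqn:three_terms}, we obtain $N\norm{\hat x-x^{\orc}}^2_{\Info(\yh)}\leq CN\eta^2\eps_0^2\log^2n$, which is the stated bound.
The failure probability is at most $6n^{-3}\leq1/n$.\qed

\subsection{Proof of Proposition~\ref{prop:fan} (fan-beam geometry)}\label{app:fan}
\paragraph{Part (a)} The normalized Zernike polynomials $f_{kq}$, for $0\leq k\leq D$ and $q\in\{-k,-k+2,\dots,k\}$, form an orthonormal basis for the complex
polynomials of degree at most $D$ on the disk. By the formula of \citet{cormack1964}, the integral of $f_{kq}$ along the chord from angle $\beta$ to angle
$\beta+2\varphi$ is
\begin{equation}\label{eqn:zernike}
\frac{2}{\sqrt{\pi(k+1)}}\,\sin\big((k+1)\varphi\big)\,e^{\mathrm{i}q(\beta+\varphi)}.
\end{equation}
Consider the vectors with entries $\sin((k+1)\varphi_u)e^{\mathrm{i}q(\beta_v+\varphi_u)}$. Since $\nv>2D$, summing over $v$ shows that they are orthogonal for
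distinct $q$. Since $\nc>D+1$, orthogonality of the discrete sine transform shows that they are orthogonal for equal $q$ and distinct $k$, and that each has
squared norm $n/2$. There are $d$ such vectors, with entries of modulus at most one, so $h_\ell\leq2d/n$. By~\eqref{eqn:zernike}, the squared singular values of
$P$ are $2n/(\pi(k+1))$. This proves (a).

\paragraph{Part (b)} In~\eqref{eqn:decomp}, replace the rows of $\bar G(y)$ by the new means $g_{j_\ell}(y_\ell,\yh_\ell)$. Lemma~\ref{lem:G}(i) and (ii) hold
for each fixed $j$, so Lemma~\ref{lem:dev} still applies to $\xi$ and $F$. By part (a) and~\eqref{eqn:Gamma_lev}, $\Gamma$ is small when $n\geq Cd\log^3n$.
For noiseless data, $\xi$ and $F$ vanish. Write $\Delta=y-\yh$ and $Q_j(y,z)=\inner{y-z}{g_j(y,z)}$. The proof in Section~\ref{sec:proof_main} goes through once we show
\begin{equation}\label{eqn:cyclic}
\sum_\ell Q_{j_\ell}(y_\ell,\yh_\ell)\geq\tfrac78\norm{\Delta}^2\qquad\text{for all }y\in P\X.
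\end{equation}

It suffices to treat one cell $u$ at a time. Index its rays cyclically by the view $v$, and let $j(v)$ be the spectrum of view $v$. For $0\leq k<J$, define
$\Sigma_k=\sum_vQ_{j(v)}(y_{v+k},\yh_{v+k})$. As $k$ varies, each ray is paired with each spectrum once, so Lemma~\ref{lem:G}(iii) gives
\begin{equation}\label{eqn:shift_avg}
\frac1J\sum_{k=0}^{J-1}\Sigma_k=\sum_v\inner{\Delta_v}{\bar G(y_v,\yh_v)}\geq\sum_v\norm{\Delta_v}^2.
\end{equation}
We compare $\Sigma_k$ with $\Sigma_0$. Since $g_j$ vanishes on the diagonal and has bounded first and second derivatives, the function
$(\delta,z)\mapsto Q_j(z+\delta,z)$ has derivative at most $C\norm{\delta}$ in $\delta$, and at most $C\norm{\delta}^2$ in $z$. Its domain is convex.
With $a_v=\norm{\Delta_v}+\norm{\Delta_{v+k}}$, it follows that
\[|\Sigma_k-\Sigma_0|\leq C\sum_va_v\norm{\Delta_{v+k}-\Delta_v}+C\sum_va_v^2\norm{\yh_{v+k}-\yh_v}.\]
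By~\eqref{eqn:zernike}, $\Delta_v$ and $\yh_v$ are samples of trigonometric polynomials in $\beta$ of degree at most $D$. The discrete Parseval identity gives
\[\sum_v\norm{\Delta_{v+k}-\Delta_v}^2\leq(2\pi kD/\nv)^2\sum_v\norm{\Delta_v}^2.\]
Bernstein's inequality for such a polynomial $f$ states that $\sup|f'|\leq D\sup|f|$. If $\nv\geq2\pi D$, it implies that $\sup|f|$ is at most twice the maximum
of $|f|$ over the views. Since $\yh_v\in K$, a second application gives $\norm{\yh_{v+k}-\yh_v}\leq CD/\nv$. Combining these bounds,
\[|\Sigma_k-\Sigma_0|\leq\frac{CD}{\nv}\sum_v\norm{\Delta_v}^2.\]
If $\nv$ is a large enough multiple of $D$, then~\eqref{eqn:shift_avg} yields $\Sigma_0\geq\frac78\sum_v\norm{\Delta_v}^2$. Summing over the cells
proves~\eqref{eqn:cyclic}.\qed

\subsection{Proof of Proposition~\ref{prop:three} (three materials)}\label{app:three}
We construct nine weighted points with the following property: given the value of any one $\lambda_j$, their weighted average is always the same point $y$.

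\paragraph{The points} On the plane $\{q\in\R^3:q_1+q_2+q_3=0\}$, the cyclic shift $R$ of the coordinates is a rotation by $120^\circ$. The function
$\sum_ke^{-q_k}$ is invariant under $R$, equals $3$ at the origin, and tends to infinity along every ray of the plane. Choose points $q^1,q^2,q^3$ at polar
angles $0^\circ,100^\circ,200^\circ$ where this function equals $4$. The nine points $R^kq^i$, for $i,k\in\{1,2,3\}$, are distinct. There are weights $p_i>0$ with
$\sum_ip_iq^i=0$. Therefore
\begin{equation}\label{eqn:balance}
\sum_kR^kq^i=0\ \text{ for each }i,\qquad\sum_ip_iR^kq^i=0\ \text{ for each }k.
\end{equation}
Let $y=(t,t,t)$ and $z^{ik}=y+R^kq^i$, with $t$ so large that all these points lie in $K=[0,2t]^3$.

\paragraph{The spectra} For $z\in\R^3$, define
\[w_r=e^{-z_r-(z_1+z_2+z_3)}\ \ (r=1,2,3),\qquad w_+=w_1+w_2+w_3,\qquad\zeta=(w_1,w_2)/w_+.\]
The map $z\mapsto(w_+,\zeta)$ is a diffeomorphism onto its image. Our nine points share the same value of $w_+$, so their values $\zeta^{ik}$ are distinct.

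There is a polynomial map $Q=(Q_1,Q_2):\R^2\to\R^2$, with polynomial inverse, such that $Q(\zeta^{ik})=(i,k)$. To see this, take any list of nine distinct points.
A rotation makes their first coordinates distinct. By polynomial interpolation, a shear $(a,b)\mapsto(a,b+f(a))$ then moves the second coordinate of the $r$th point
to $r$, and a shear in the other direction moves that point to $(r,r)$. We do this for the list $\zeta^{ik}$ and for the list $(i,k)$, and compose the first map with
the inverse of the second.

Let $k_0$ be the degree of $Q$. For a small $\tau>0$, set
\[\lambda_1\propto w_+^{k_0},\qquad\lambda_2\propto w_+^{k_0}\big(1+\tau Q_1(\zeta)\big),\qquad\lambda_3\propto w_+^{k_0}\big(1+\tau Q_2(\zeta)\big),\]
normalized so that $\lambda_j(0)=1$. These are homogeneous polynomials of degree $k_0$ in $(w_1,w_2,w_3)$. Their coefficients are positive for small $\tau$, because
$w_+^{k_0}$ contains every monomial of that degree. Each monomial has the form $e^{-\inner{\mu}{z}}$ with $\mu\in(0,\infty)^3$, so the $\lambda_j$ have the
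form~\eqref{eqn:model}. From $\lambda(z)$ we can smoothly recover $w_+$, then $Q(\zeta)$, then $\zeta$, and finally $z$. The spectra are therefore identifiable.

\paragraph{The obstruction} At the points $z^{ik}$, the value of $\lambda_1$ is constant, $\lambda_2$ depends only on $i$, and $\lambda_3$ depends only on $k$.
By~\eqref{eqn:balance}, for any functions $\Theta_j$,
\[\sum_{i,k}p_i\Big\langle y-z^{ik},\ \sum_{j=1}^3\Theta_j\big(\lambda_j(z^{ik})\big)\Big\rangle=0.\]
The weights are positive, so at least one of the nine inner products is nonpositive.\qed

\end{document}
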